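# Distribution-Free Inference for Truncated Bivariate Data with an Unknown Selection Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A flux-limited survey records a pair $(X,Y)$ with a probability proportional to $s(X+Y)$, and $s$ is seldom known accurately. This work constructs confidence intervals for the dependence parameter of Schafer's semiparametric model when $s$ is unknown. Their asymptotic coverage is uniform over all choices of the two marginal factors, including discrete and singular ones. The observable region is a known hexagon, and the dependence term is smooth and nondegenerate. On that region $s$ is bounded away from zero and has smoothness $\alpha$, with known bounds on $s$ and on the parameter. What can be achieved changes at $\alpha=1/8$. For $\alpha>1/8$, a valid interval agrees asymptotically with the efficient Wald interval whenever the marginal factors have log densities in a given Lipschitz class. For $\alpha\le 1/8$ no valid interval has this property, and the optimal length over that class is of order $n^{-4\alpha}$. Intervals that are valid conditionally on the two marginal samples, as permutation intervals are, cannot improve on the order $n^{-3\alpha}$.

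**Keywords:** Truncated data; selection function; semiparametric method; honest confidence interval; additive energy; permutation test.

## 1 Introduction

Can a survey establish that a luminosity function evolves, if nothing is assumed about the distributions of redshift and luminosity, and the probability of detection is itself unknown? Some regularity of the detection probability is indispensable. We determine how much is needed for inference at the parametric rate, and what rate is possible with less.

Let $X$ be the distance modulus of an object, a known increasing function of its redshift, and let $Y$ be its absolute magnitude. Its apparent magnitude is $X+Y$. Schafer (2006, 2007) writes the log density of the population as an unknown function of $x$, plus an unknown function of $y$, plus a term $\theta k(x,y)$ with $k$ known. The value $\theta=0$ means that the luminosity function does not evolve. If detection occurs with probability proportional to $s(x+y)$, the recorded pairs have distribution

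$$
P(dx,dy)\ \propto\ s(x+y)\,e^{\theta k(x,y)}\,F(dx)\,G(dy). \tag{1}
$$

We allow $F$ and $G$ to be arbitrary probability measures. In particular, $F$ absorbs large-scale structure in redshift and any incompleteness that depends on redshift alone.

Freedom from assumptions on $F$ and $G$ is the main attraction of the classical methods. Lynden-Bell (1971) and Woodroofe (1985) treat one-sided truncation. Efron and Petrosian (1992, 1999) test $\theta=0$ by permuting the data within the observable region, and Tenzer, Mandel and Zuk (2022) develop permutation tests for general sampling weights. The exactness of such tests rests on knowing $s$. Schafer (2007) likewise takes $s$ as given, while noting that parts of the simulated quasar selection function are uncertain. The issue has scientific consequences: Bryant, Osborne and Shahmoradi (2020) argue that reported evolution of gamma-ray bursts can be produced by misjudged detection thresholds.

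Work on unknown selection has restricted the population instead. Kontonis, Tzamos and Zampetakis (2019) and Lee, Mehrotra and Zampetakis (2024) allow an unknown truncation set but require a parametric population. Lee, Mammen, Nielsen and Park (2015) estimate a density with three multiplicative factors, all of them smooth. We know of no earlier interval of root-$n$ length that is valid for all $F$ and $G$ with nonparametric $s$.

Our results concern a known hexagonal region, a smooth nondegenerate $k$, and a selection function that is bounded away from zero on the region and has smoothness $\alpha$. Section 2.1 gives the precise conditions. Coverage is required for every $F$ and $G$, while length is assessed when they have Lipschitz log densities.

1. If $\alpha>1/8$, there is a valid interval that is asymptotically efficient. This includes monotone selection functions (Theorem 1).
2. If $\alpha\le1/8$, efficiency is impossible and the optimal length is of order $n^{-4\alpha}$ (Theorems 1 and 2). Thus root-$n$ length is attainable exactly when $\alpha\ge1/8$.
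3. Conditioning on the two marginal samples forces length at least of order $n^{-3\alpha}$ (Theorem 3). Exact permutation methods are therefore suboptimal in rate for every $\alpha<1/6$.

The exponent has a simple explanation. A sample of size $n$ cannot distinguish a density from a distribution on a large multiple of $n^2$ random atoms. Two such distributions have about $n^4$ sums, on which $s$ can imitate any dependence of size $n^{-4\alpha}$. The harder task is to show that every more damaging structure in $F$ and $G$ can be seen in the data. It turns out to suffice to count near-solutions of $X_1+X_2=X_3+X_4$, and likewise for $Y$.

Several ideas are borrowed. The count is the second uniformity norm of Gowers (2001). Replacing a sparse pseudorandom measure by a bounded density is the transference principle of Green (2005) and Green and Tao (2008). Checking a pilot estimate before reporting a short confidence set is familiar from Robins and van der Vaart (2006) and Hoffmann and Nickl (2011). Lower bounds based on hidden atoms are used in distribution-free regression by Barber (2020).

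Section 2 sets out the model and the algorithm. Section 3 proves that the algorithm works, Section 4 gives the lower bounds, and Section 5 discusses limitations.

## 2 The Model

### 2.1 The Region and the Selection Function

Write $t_1=x$, $t_2=y$ and $t_3=x+y$. The observable region is

$$
\mathcal A=\{(x,y): t_i\in I_i,\ i=1,2,3\},
$$

where the $I_i$ are known compact intervals. After a shift and a common rescaling, they lie in $[-1/8,1/8]$. We assume throughout:

**(A1)** For each $i$ and each $t\in I_i$, the line $t_i=t$ meets $\mathcal A$ in a segment of positive length.

**(A2)** The function $k$ is infinitely differentiable near $I_1\times I_2$, and $\partial_x\partial_y(\partial_x-\partial_y)k$ is not identically zero on $\mathcal A$.

The lengths in (A1) are concave in $t$, so they are bounded away from zero.

**Remark 1.** The quasar region of Schafer (2006, Section 4.2) is of this form. With $z$ denoting redshift and natural logarithms, put

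$$
x=2.43\log(1+z-\sqrt{1+z})-0.61\log(1+z).
$$

Before rescaling, $I_1\approx[-5.60,0.84]$, $I_2=[-27.59,-22.12]$ and $I_3=[-29.28,-26.26]$, and (A1) holds. The dependence term used there is $k=z(x)y$. It satisfies (A2) because $z''\not\equiv0$.

Fix $0<\alpha\le1$ and $B>1$. Let $\mathcal S(\alpha,B)$ consist of the functions $s:I_3\to[1/B,B]$ such that

$$
\Big(\sum_l|s(w_l)-s(w_{l-1})|^{1/\alpha}\Big)^{\alpha}\le B
$$

for every finite increasing sequence $(w_l)$ in $I_3$. We set $s=0$ outside $I_3$. Among functions with values in $[1/B,B]$, the class contains all those with $\alpha$-Hölder constant at most $B$ and all monotone ones. It grows as $\alpha$ decreases.

The full model $\mathcal P$ consists of the distributions (1) with $|\theta|\le B$, $s\in\mathcal S(\alpha,B)$, and any probability measures $F$ on $I_1$ and $G$ on $I_2$ for which $(F\times G)(\mathcal A)>0$. The submodel $\mathcal R$ requires in addition that $F$ and $G$ have densities $f$ and $g$ whose logarithms have Lipschitz constant at most $B$.

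The data are $n$ independent pairs from $P$. Fix $0<\gamma<1/2$. An interval $\mathcal C_n$ is *honest* if

$$
\liminf_{n\to\infty}\ \inf\ \Pr(\theta\in\mathcal C_n)\ge1-\gamma,
$$

where the infimum is over all $(\theta,s,F,G)$ allowed in $\mathcal P$. An honest interval cannot be short throughout $\mathcal P$, since $\theta$ is not identified when, for example, $F$ is a point mass.

### 2.2 Regular Distributions

Below, $c$ and $C$ are positive constants that depend only on $\mathcal A,k,\alpha,B$ and may change between occurrences. We write $P\psi=\int\psi\,dP$. The norm $\|v\|_L$ is the supremum norm plus the Lipschitz constant. For a bivariate function, $\|\psi\|_2$ is the Lebesgue $L^2$ norm on $\mathcal A$. We use three terms.

- A member of $\mathcal P$ is *regular* if $F$ and $G$ have densities with $\|\log f\|_L+\|\log g\|_L\le C$.
- A function is *tame* if it is a sum of at most $C$ terms $a(x)b(y)u(x+y)\kappa(x,y)$ with $\|a\|_L,\|b\|_L,\|u\|_L,\|\kappa\|_{C^4}\le C$.
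- A function is *additive* if it equals $\sum_{i=1}^3v_i(t_i)+\lambda k$ with $\|v_i\|_L,|\lambda|\le C$.

The constants in these definitions will be enlarged only a fixed number of times. Additive functions are tame, as are products of two tame functions.

Consider the map $(v_1,v_2,v_3,\lambda)\mapsto\psi=\sum_iv_i(t_i)+\lambda k$ into $L^2(\mathcal A)$. Norm each $v_i$ in $L^2$ of the corresponding marginal of Lebesgue measure on $\mathcal A$. By (A1), the conditional density of $t_j$ given $t_i$ is bounded for $i\ne j$. The map followed by its adjoint is therefore the identity plus a compact operator, and the map is bounded below on the orthogonal complement of its kernel.

To find the kernel, apply $\partial_x\partial_y(\partial_x-\partial_y)$ to $\psi=0$ in the sense of distributions. By (A2), $\lambda=0$. Applying two of the three derivatives then shows that each $v_i$ is affine. Consequently, after changing the $v_i$ by affine functions whose contributions cancel,

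$$
\sum_i\|v_i\|_{L^2(I_i)}+|\lambda|\le C\|\psi\|_2. \tag{2}
$$

The same argument applies to sums $v_1(x)+v_2(y)$.

**Lemma 1.** *Let $P$ be regular and $\psi$ tame. Then $\|E_P(\psi\mid t_i)\|_L\le C$ for each $i$. For $D=\{1,2\}$ or $D=\{1,2,3\}$, the $L^2(P)$ projection of $\psi$ onto the sums $\sum_{i\in D}v_i(t_i)$ has a representation with $\|v_i\|_L\le C$ and $\|v_i\|_{L^2(I_i)}\le C\|\psi\|_2$.*

*Proof.* Apart from Lipschitz functions of $t_i$, the conditional expectation is built from ratios of integrals

$$
I(t)=\int\phi(u)\,\chi(t\pm u)\,\kappa(t,u)\,du .
$$

Here $\kappa$ is smooth, and $\phi,\chi$ are Lipschitz multiples of two of $f,g,s$, extended by zero. The denominators are bounded below by (A1). A change in $t$ can be placed on either factor, so

$$
\|I\|_L\le C\min\{\|\phi\|_\infty\|\chi\|_{BV},\ \|\phi\|_{BV}\|\chi\|_\infty\}. \tag{3}
$$

At least one of the two factors comes from $f$ or $g$, which proves the first claim.

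For each $\eta>0$, the variation bound implies that $s$ is almost everywhere within $\eta$ of a step function with at most $C_\eta$ steps. Split $s$ accordingly, and use one bound in (3) for each part. After rescaling $\eta$, we obtain for Lipschitz $\phi$ on $I_2$

$$
\Big\|\int_{I_2} s(\cdot+y)\,e^{\theta k(\cdot,y)}\phi(y)\,dy\Big\|_L\le C_\eta\|\phi\|_\infty+\eta\|\phi\|_L, \tag{4}
$$

and likewise with $x$ and $y$ exchanged. From (3) and (4),

$$
\|E_P(v(t_j)\mid t_i)\|_L\le C_\eta\|v\|_\infty+\eta\|v\|_L,\qquad i\ne j. \tag{5}
$$

By the Arzelà–Ascoli theorem, these operators are compact on the Lipschitz spaces.

The normal equations are

$$
v_i+\sum_{j\in D,\,j\ne i}E_P(v_j\mid t_i)=E_P(\psi\mid t_i),\qquad i\in D.
$$

The operator on the left is Fredholm of index zero, and its kernel consists of the tuples that sum to zero. Its range is orthogonal to this kernel in the product of the marginal $L^2$ spaces. Counting codimensions shows that the range contains every Lipschitz tuple with this orthogonality, and so it contains the right side.

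Choose a Lipschitz solution satisfying (2). The conditional densities are bounded, so the equations give $\|v_i\|_\infty\le C$. Inequality (5) with small $\eta$ then gives $\|v_i\|_L\le C$. □

For regular $P$, let $r_P$ be $k$ minus its projection with $D=\{1,2,3\}$, and put

$$
\sigma_P^2=1/Pr_P^2,\qquad \ell_P=\sigma_P^2\,r_P .
$$

These are the semiparametric variance bound and the efficient influence function for $\theta$ when $f,g,s$ may be perturbed in all smooth directions (Bickel et al., 1993). By (2) and Lemma 1, $c\le\sigma_P\le C$ and $\ell_P$ is additive. Also $E_P(\ell_P\mid t_i)=0$ for each $i$, and $P(\ell_Pk)=1$.

We call an interval *efficient at $P$* if its endpoints are

$$
\theta+\frac1n\sum_{l=1}^n\ell_P(X_l,Y_l)\ \pm\ \frac{z_\gamma\sigma_P}{\sqrt n}\ +o_P(n^{-1/2}), \tag{6}
$$

where $z_\gamma$ is the upper $\gamma/2$ point of the standard normal distribution.

### 2.3 The Algorithm

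A naive approach is to fit a regular model and report its Wald interval. But a regular model can match the low-frequency behavior of the data while $F$ and $G$ are concentrated on fine lattices that resonate with $s$. We add a check against such structure.

Regard all functions and measures as defined on the circle $\mathbb R/\mathbb Z$ or its square. Write $\widehat\rho(j)=\int e^{-2\pi \mathrm i j\cdot t}\rho(dt)$, and use the maximum norm for bivariate frequencies.

Form four blocks of $n_1=\lfloor(n-n/\log n)/4\rfloor$ observations each. The remaining observations are the pilot sample. Set $\varepsilon=n^{-1/2}\log^2n$, choose a resolution $R\le n^4$ that is a power of four, and choose a margin $b_n\ge0$.

1. **Fit.** Find $P_0\in\mathcal R$ whose Fourier coefficients at all frequencies $|\omega|\le n^2$ differ from those of the pilot sample by less than $\varepsilon$. Let $\theta_0,\ell_0,\sigma_0$ be the quantities belonging to $P_0$, and let $\nu_1,\nu_2$ be its marginals for $X$ and $Y$.

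2. **Check.** Let $\xi_{il}(j)$ be the $j$th empirical Fourier coefficient of $t_i$ in block $l$, minus $\widehat\nu_i(j)$. For $i=1,2$ and $N=1,2,4,\dots,R$, verify that
$$
T_i(N)\equiv\operatorname{Re}\sum_{|j|\le N}\xi_{i1}(j)\,\xi_{i2}(j)\,\overline{\xi_{i3}(j)}\ \overline{\xi_{i4}(j)}\ \le\ (N/R)^{1/3}.
$$

3. **Report.** If either step fails, report $[-B,B]$. Otherwise let $\tilde\theta$ be $\theta_0$ plus the average of $\ell_0$ over the four blocks, and report
$$
\tilde\theta\pm\big(z_\gamma\sigma_0/\sqrt n+b_n\big).
$$

**Remark 2.** For measurability, take $P_0$ to be the first acceptable member of a fixed countable subset of $\mathcal R$ whose coefficient vectors are dense among those of $\mathcal R$. Any other measurable choice works equally well.

## 3 Inference with Arbitrary Marginal Factors

Let $P\in\mathcal P$ have marginals $\mu_1,\mu_2$ for $X$ and $Y$. We condition on the pilot sample, so that $P_0$ is fixed. Define

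$$
d_i=\mu_i-\nu_i,\qquad Q_i(N)=\sum_{|j|\le N}|\widehat d_i(j)|^4,\qquad \beta=R^{-\alpha}.
$$

The statistic $T_i(N)$ is unbiased for $Q_i(N)$. Until Theorem 1 we assume that $\alpha<1/6$ and that $n$ is large. Then $n^{-1}\le\varepsilon^{4/3}\le\beta$.

### 3.1 The Accuracy of the Check

For a probability measure $\rho$ on the circle, put $\mathcal E_N(\rho)=\sum_{|j|\le N}|\widehat\rho(j)|^2$. The Fejér kernel $K_N$ is nonnegative, so for every integer $l$,

$$
\sum_{|j|\le N}\Big(1-\frac{|j|}{N+1}\Big)|\widehat\rho(j+l)|^2\le\iint K_N(u-v)\,\rho(du)\rho(dv)\le\mathcal E_N(\rho).
$$

Also $K_N(u)\ge cN$ for $|u|\le1/(4N)$. It follows that

$$
\mathcal E_M(\rho)\le C\frac MN\mathcal E_N(\rho)\quad(M\ge N),\qquad N\sum_J\rho(J)^2\le C\,\mathcal E_N(\rho), \tag{7}
$$

where $J$ runs over a partition of the circle into $4N$ equal arcs.

**Lemma 2.** *For every $P$, with probability at least $1-CR^{1/4}/n$,*

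$$
|T_i(N)-Q_i(N)|\le\tfrac12\max\{Q_i(N),(N/R)^{1/3}\}
$$

*for $i=1,2$ and all dyadic $N\le R$.*

*Proof.* Fix $i$ and $N$, and omit them from the notation. Since $\nu$ has a bounded density, (7) applied to $\mu*\mu$ gives

$$
\sum_{|j|\le2N}|\widehat\mu(j)|^4\le C(1+Q).
$$

Write each $\xi_l(j)$ as $\widehat d(j)$ plus a centered average, and expand the product. Consider a term containing $r\ge1$ centered averages. It is an average of $n_1^r$ orthogonal variables. Each is an orthogonal projection of a variable

$$
\sum_{|j|\le N}c_j\,e^{2\pi\mathrm i j(\pm U_1\pm\dots\pm U_r)},\qquad |c_j|=|\widehat d(j)|^{4-r},
$$

where $U_1,\dots,U_r$ are independent with distribution $\mu$. By Hölder's inequality, the second moment of the term is at most

$$
\begin{aligned}
n_1^{-r}\sum_{j,j'}|c_j||c_{j'}||\widehat\mu(j-j')|^r
&\le Cn^{-r}\|c\|_1\|c\|_{4/(4-r)}(1+Q)^{r/4}\\
&\le C\,(N^{1/4}/n)^r\,Q^{(4-r)/2}(1+Q)^{r/4}.
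\end{aligned}
$$

Let $V=\max\{Q,(N/R)^{1/3}\}$. The function $v^{-1/2}(1+v)^{1/4}$ is decreasing, so

$$
\frac{E(T-Q)^2}{V^2}\le C\sum_{r=1}^4\Big[\frac{N^{1/4}}n\Big(\frac NR\Big)^{-1/6}\Big]^r\le C\Big(\frac NR\Big)^{1/12}\frac{R^{1/4}}n .
$$

Apply Chebyshev's inequality and sum over dyadic $N$. □

### 3.2 Integrating the Selection Function

On the event of Lemma 2, passing the check implies

$$
Q_i(N)\le2(N/R)^{1/3}\qquad\text{for } i=1,2 \text{ and all dyadic } N\le R. \tag{8}
$$

This condition allows $\mu_1$ and $\mu_2$ to be singular. It nevertheless controls their interaction with every admissible selection function.

**Lemma 3.** *Assume (8). If $\psi$ is tame and $s\in\mathcal S(\alpha,B)$, then*

$$
\Big|\iint\psi(x,y)s(x+y)\,d_1(dx)\,d_2(dy)\Big|\le C\beta, \tag{9}
$$

$$
\int\Big|\int\psi(x,y)s(x+y)\,d_2(dy)\Big|^2\mu_1(dx)\le C\beta. \tag{10}
$$

*The second bound also holds with the coordinates exchanged.*

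*Proof.* It suffices to treat one term $a(x)b(y)u(x+y)\kappa(x,y)$. Absorb $u$ into $s$, which retains a bounded supremum and bounded $1/\alpha$-variation on the circle.

Extend the other factors periodically. A Lipschitz function satisfies $\sum_j(1+|j|)^{1/4}|\widehat a(j)|\le C\|a\|_L$. Since the weight is submultiplicative, the Fourier coefficients of $ab\kappa$ have bounded absolute sum against $(1+|l|)^{1/4}(1+|m|)^{1/4}$. We may therefore take $\psi=e^{2\pi\mathrm i(lx+my)}$, provided that we lose at most this weight in (9) and in the square root of (10).

By (7) and (8), $Q_i(M)^{1/4}\le C\max\{(M/R)^{1/12},(M/R)^{1/4}\}$ for all $M\ge1$. Hence, for $N\le R$,

$$
\Big(\sum_{|j|\le2N}|\widehat d_i(j+l)|^4\Big)^{1/4}\le C(1+|l|)^{1/4}(N/R)^{1/12}. \tag{11}
$$

*Approximation of $s$.* Let $\rho$ be Lebesgue measure, or the convolution of one of $\mu_1,\nu_1$ with one of $\mu_2,\nu_2$. By (8) and the Cauchy–Schwarz inequality, $\mathcal E_R(\rho)\le C$.

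Let $o_t(w)$ be the oscillation of $s$ on $[w-t,w+t]$. Summing the variation bound over adjacent intervals and integrating over their position gives $\int o_t^{1/\alpha}\le Ct$. Since $1/\alpha>4$, we have $\|o_t\|_{L^4}\le Ct^\alpha$. For $N\le R$ and $t\ge1/N$, the second part of (7) yields

$$
\int o_t^2\,d\rho\le\Big(N\sum_J\rho(J)^2\Big)^{1/2}\Big(\frac1N\sum_J\sup_Jo_t^4\Big)^{1/2}\le C\|o_{2t}\|_{L^4}^2\le Ct^{2\alpha}.
$$

Put $s_N=s*K_N$. Minkowski's inequality now gives

$$
\|s-s_N\|_{L^2(\rho)}\le C\int K_N(t)\,(|t|+1/N)^\alpha dt\le CN^{-\alpha}. \tag{12}
$$

Define $u_1=s_1$, and $u_N=s_N-s_{N/2}$ for dyadic $N\ge2$. Then $u_N$ is a trigonometric polynomial of degree at most $N$, with $\|u_N\|_{L^2}\le CN^{-\alpha}$.

*Proof of (9).* By (12), the contribution of $s-s_R$ is $O(\beta)$. By Parseval's identity, Hölder's inequality and (11), the contribution of $u_N$ is at most

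$$
C(1+|l|)^{1/4}(1+|m|)^{1/4}N^{-\alpha}(N/R)^{1/6}.
$$

Because $\alpha<1/6$, the sum over dyadic $N\le R$ has the required size.

*Proof of (10).* Here we stop at $N=\sqrt R$. By (12), the contribution of $s-s_{\sqrt R}$ has $L^2(\mu_1)$ norm at most $C\beta^{1/2}$. For $N\le\sqrt R$, let

$$
h_N(x)=\int u_N(x+y)\,e^{2\pi\mathrm i my}\,d_2(dy).
$$

The Hausdorff–Young inequality and (11) give

$$
\|h_N\|_{L^4}\le\|\widehat h_N\|_{4/3}\le C(1+|m|)^{1/4}N^{-\alpha}(N/R)^{1/12}.
$$

The polynomial $|h_N|^2$ has degree at most $2N$, and (11) implies

$$
\mathcal E_{2N}(\mu_1)^{1/2}\le C+CN^{1/4}(N/R)^{1/12}.
$$

Therefore

$$
\int|h_N|^2d\mu_1\le\|h_N\|_{L^4}^2\,\mathcal E_{2N}(\mu_1)^{1/2}\le C(1+|m|)^{1/2}N^{-2\alpha}\big[(N/R)^{1/6}+N^{1/2}R^{-1/4}\big].
$$

Using $(N/R)^{1/6}\le(N/R)^\alpha$, we obtain

$$
\|h_N\|_{L^2(\mu_1)}\le C(1+|m|)^{1/4}\big[N^{-\alpha/2}R^{-\alpha/2}+N^{1/4-\alpha}R^{-1/8}\big].
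$$

Each term in brackets sums to $O(\beta^{1/2})$ over dyadic $N\le\sqrt R$. □

### 3.3 A Regular Substitute for the True Distribution

Put $W(x,y)=s(x+y)e^{\theta k(x,y)}$, with the true $s$ and $\theta$. We will compare $P$ with a regular distribution that has the same $W$.

Fix partitions of $I_1$ and $I_2$ into short intervals $J$ and $J'$. Call $J\times J'$ a *cell* if it is contained in $\mathcal A$. By (A1), if the intervals are short enough, each belongs to a cell and any two adjacent intervals have a common partner. The bipartite graph whose edges are the cells is then connected.

Suppose that a distribution $W\,dF\,dG/Z$ gives mass at least $c$ to every cell. Then $F(J)G(J')$ is comparable to $Z$ on every edge. By connectedness, all the $F(J)$ are comparable to one another, as are all the $G(J')$. Each family sums to one, so

$$
F(J),\quad G(J'),\quad Z,\quad \int W(x,y)\,G(dy),\quad\int W(x,y)\,F(dx)\quad\text{all lie in }[c,C], \tag{13}
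$$

the last two for all $x\in I_1$ and all $y\in I_2$.

**Lemma 4.** *There is a regular distribution $P_1$ that has the true $s$ and $\theta$ and has marginals $\nu_1,\nu_2$.*

*Proof.* We use iterative proportional fitting (Csiszár, 1975). Start from the density proportional to $W$ on $\mathcal A$, and alternately rescale it to have first marginal $\nu_1$ and second marginal $\nu_2$. Let $q$ be the current iterate. Each step reduces $\mathrm{KL}(P_0\,\|\,q)$ by $\mathrm{KL}(\nu_i\,\|\,q_i)$, where $q_i$ is the marginal being corrected.

In particular $\mathrm{KL}(P_0\,\|\,q)\le C$ throughout. Since $P_0$ gives mass at least $c$ to each cell, so does $q$, with a smaller $c$. Thus (13) holds for every iterate.

The update of $f$ is proportional to $\nu_1(x)/\int W(x,y)g(y)\,dy$. The density of $\nu_1$ is bounded below on $I_1$, and it is Lipschitz there by (3). All the normalized factors therefore lie between positive constants. Inequality (4) with small $\eta$ gives

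$$
\|f_{\rm new}\|_L\le C+\tfrac12\|g\|_L,
$$

and similarly for $g$. Hence the Lipschitz norms stay bounded, and a subsequence of the factors converges uniformly. The reductions in divergence tend to zero, so the limit has both required marginals. □

**Lemma 5.** *Suppose that (8) holds and that*

$$
\max_{|\omega|\le n^2}|\widehat P(\omega)-\widehat P_0(\omega)|\le2\varepsilon. \tag{14}
$$

*Then $|\theta_0+P\ell_0-\theta|\le C\beta$.*

*Proof. Step 1: comparing $P$ with $P_0$.* By (14) and Fejér approximation, $(P-P_0)\psi\to0$ uniformly over functions with bounded Lipschitz norm. In particular, $P$ gives mass at least $c$ to every cell, and (13) holds for $P$.

Extend a Lipschitz function $v$ from $I_i$ to the circle by reflection and a smooth cutoff. This preserves its $L^2$ and Lipschitz norms up to constants. The Cauchy–Schwarz inequality gives

$$
\sum_j|\widehat v(j)|\le C\|v\|_{L^2}^{1/2}\|v\|_L^{1/2},\qquad\sum_{|j|>n^2}|\widehat v(j)|\le C\|v\|_L/n .
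$$

Combine these with (2), (14) and the smoothness of $k$. For additive $\psi$, the result is

$$
|(P-P_0)\psi|\le C\big(\beta+\varepsilon\|\psi\|_2^{1/2}\big). \tag{15}
$$

*Step 2: comparing $P$ with $P_1$.* Write $dP_1=a(x)b(y)W\,d\nu_1d\nu_2$, where $a$ and $b$ have bounded Lipschitz norms and are bounded below. Define the finite measure

$$
dH=a(x)b(y)W\,d\mu_1d\mu_2 .
$$

By (13), $dP=e^\Delta dH$ with $\Delta=\Delta_1(x)+\Delta_2(y)$ and $|\Delta|\le C$.

Since $\int abW\,d\nu_2=1$ at every $x\in I_1$, the first marginal of $H$ is $(1+e_1)\mu_1$, where $e_1(x)=\int abW\,d_2(dy)$. The second marginal is $(1+e_2)\mu_2$, with $e_2$ defined in the same way. By (10), $\|e_i\|_{L^2(\mu_i)}^2\le C\beta$.

On a cell, $H\ge c\,\mu_1\times\mu_2$. Under the normalized product measure on that cell, the mean of $\Delta^2$ equals the variance of $\Delta_1$, plus the variance of $\Delta_2$, plus the square of the sum of their means. Each interval has marginal mass at least $c$, and the graph of cells is connected. So, after moving a constant from $\Delta_1$ to $\Delta_2$,

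$$
\sum_{i=1}^2\|\Delta_i\|_{L^2(\mu_i)}^2\le C\,H\Delta^2\le C\,(P-H)\Delta=-C\sum_{i=1}^2\int\Delta_ie_i\,d\mu_i .
$$

The middle inequality uses $\Delta(e^\Delta-1)\ge c\Delta^2$. It follows that

$$
\|\Delta_i\|^2_{L^2(\mu_i)}\le C\beta,\qquad H\Delta^2\le C\beta. \tag{16}
$$

Now let $\psi$ be tame. Let $v=v_1(x)+v_2(y)$ be its $L^2(P_1)$ projection, and put $\psi^\circ=\psi-v$. By Lemma 1, $v$ is additive and $\psi^\circ$ is tame. The conditional means of $\psi^\circ$ given $X$ and given $Y$ under $P_1$ are continuous, so they vanish at every point of $I_1$ and $I_2$. Expand

$$
P\psi^\circ=H\psi^\circ+H(\psi^\circ\Delta_1)+H(\psi^\circ\Delta_2)+O(H\Delta^2).
$$

Because the conditional means vanish, (9) gives

$$
H\psi^\circ=\iint\psi^\circ abW\,d_1(dx)\,d_2(dy)=O(\beta).
$$

For the same reason, (10) and (16) give

$$
H(\psi^\circ\Delta_1)=\int\Delta_1(x)\Big[\int\psi^\circ abW\,d_2(dy)\Big]\mu_1(dx)=O(\beta).
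$$

The term with $\Delta_2$ is symmetric. Thus $P\psi^\circ=O(\beta)$. Since $P_1\psi^\circ=0$ and $P_1v=P_0v$,

$$
(P-P_1)\psi=(P-P_0)v+O(\beta). \tag{17}
$$

We have $\|v\|_2\le C\|\psi\|_2$. For additive $\psi$, (15) and (17) therefore imply

$$
|(P_1-P_0)\psi|\le C\big(\beta+\varepsilon\|\psi\|_2^{1/2}\big). \tag{18}
$$

*Step 3: comparing $P_1$ with $P_0$.* Under a regular distribution, the conditional density of $X$ given $X+Y=w$ is $f(x)g(y)e^{\theta k}/D(w)$ with $y=w-x$. The normalizer $D$ is Lipschitz and bounded below, and the selection function cancels.

Let $\Lambda$ be the logarithm of this conditional density under $P_1$, minus its logarithm under $P_0$. Then $\Lambda$ is additive, with coefficient $\theta-\theta_0$ on $k$. Since $P_1e^{-\Lambda}=P_0e^\Lambda=1$, we have $P_1\Lambda\ge c\|\Lambda\|_2^2$ and $P_0\Lambda\le0$. Apply (18) to $\Lambda$ and use $\varepsilon^{4/3}\le\beta$ to obtain

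$$
\|\Lambda\|_2^2\le C\beta. \tag{19}
$$

The distribution $e^{-\Lambda}dP_1$ has the marginal of $P_1$ for $t_3$ and the conditional distributions of $P_0$ given $t_3$. Hence, for tame $\psi$,

$$
(P_1-P_0)\psi=P_1\big[\psi(1-e^{-\Lambda})\big]+(P_1-P_0)\,E_{P_0}(\psi\mid t_3).
$$

The conditional expectation is additive by Lemma 1, and its $L^2$ norm is at most $C\|\psi\|_2$. From (18) and (19),

$$
|(P_1-P_0)\psi|\le C\big(\beta^{1/2}\|\psi\|_2+\beta+\varepsilon\|\psi\|_2^{1/2}\big). \tag{20}
$$

*Step 4: the bias.* Because $E_{P_0}(\ell_0\mid t_3)=0$, we have $P_1(\ell_0e^{-\Lambda})=0$. Expand the exponential, and apply (19) and then (20) with $\psi=\ell_0\Lambda$:

$$
P_1\ell_0=P_1(\ell_0\Lambda)+O(\beta)=P_0(\ell_0\Lambda)+O(\beta)=\theta-\theta_0+O(\beta).
$$

It remains to bound $(P-P_1)\ell_0$. Let $v$ be the projection in (17) for $\psi=\ell_0$. Since $P_0(\ell_0v)=0$,

$$
P_1v^2=P_1(\ell_0v)=(P_1-P_0)(\ell_0v).
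$$

By (20), this forces $\|v\|_2^2\le C\beta$. Now (15) and (17) give

$$
|(P-P_1)\ell_0|\le C(\beta+\varepsilon\beta^{1/4})\le C\beta. \qquad\square
$$

### 3.4 Coverage and Length

**Theorem 1.** *Assume (A1) and (A2).*

*(a) Let $\alpha>1/8$. With $R$ of order $n^4/\log n$ and $b_n=0$, the interval of Section 2.3 is honest, and it is efficient at every $P\in\mathcal R$.*

*(b) Let $\alpha\le1/8$ and $\eta>0$. There are constants $c_1,C_1,C_2$ with the following property. If $R$ is the largest power of four not exceeding $c_1n^4$ and $b_n=C_1R^{-\alpha}$, then the interval is honest and*

$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal R}\Pr\big(|\mathcal C_n|\le C_2n^{-4\alpha}\big)\ge1-\eta .
$$

*Proof.* In case (a), the classes are nested, so we may apply the lemmas with $\min(\alpha,1/7)$ in place of $\alpha$. Then $\beta=o(n^{-1/2})$, and the exceptional probability in Lemma 2 tends to zero. In case (b), choose $c_1$ so that this probability is at most $\min(\gamma,\eta)$, and let $C_1$ be the constant in Lemma 5.

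By Hoeffding's inequality, the pilot coefficients at all $|\omega|\le n^2$ are within $\varepsilon/2$ of those of $P$, except with probability at most $Cn^4e^{-c\log^3n}$. This bound holds for every $P$. Condition on a pilot sample with this property.

If the fit fails, the reported interval covers $\theta$. If it succeeds, (14) holds, and there are two cases.

- If (8) is false, then by Lemma 2 the check is passed with probability at most $\gamma$ for large $n$. Coverage can fail only when the check is passed.
- If (8) is true, then by Lemma 5, $\tilde\theta-\theta$ is a centered average of $4n_1\sim n$ bounded variables, plus a bias of at most $C\beta$. By (14), the variance of each variable is $\sigma_0^2+o(1)$, uniformly. The bias is negligible in case (a) and at most $b_n$ in case (b). The Berry–Esseen theorem bounds the probability of noncoverage by $\gamma+o(1)$.

This proves honesty.

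Now let $P\in\mathcal R$. The fit succeeds on the pilot event above. Both $\mu_i$ and $\nu_i$ have densities of bounded variation, so $|\widehat d_i(j)|\le C\min(\varepsilon,1/|j|)$. For every $N$,

$$
Q_i(N)\le C\varepsilon^3=o(n^{-4/3})=o(R^{-1/3}).
$$

Hence (8) holds, and the check is passed on the event of Lemma 2. Since $n^{-1/2}\le n^{-4\alpha}$ when $\alpha\le1/8$, this proves (b).

For (a), put $u=r_{P_0}-r_P$. This is a sum of functions of the $t_i$, so $P(ur_P)=P_0(ur_{P_0})=0$. Therefore

$$
Pu^2=(P-P_0)(u\,r_{P_0})\to0
$$

by (14). It follows that $\sigma_0\to\sigma_P$ and that $\ell_0\to\ell_P$ in $L^2(P)$. The four blocks are independent of the pilot sample and contain all but $o(n)$ observations, so (6) follows. □

## 4 Results on Optimality

Call $P\in\mathcal R$ *interior* if $|\theta|<B$ and $s\in\mathcal S(\alpha,B')$ for some $B'<B$. The uniform distribution on $\mathcal A$ is an example. In this section constants may also depend on $P$.

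Both lower bounds use the same device. Given an array of sums $w_{ij}=x_i+y_j$, call a sum *isolated* if no other entry lies within $2h$ of it. Given heights $|H_{ij}|\le C|\delta|$, define

$$
\tilde s(w)=s(w)\Big[1+\sum_{w_{ij}\ \text{isolated}}H_{ij}\Big(1-\frac{|w-w_{ij}|}h\Big)_+\Big]. \tag{21}
$$

The tents have disjoint supports, so their sum has $\alpha$-Hölder norm at most $C|\delta|h^{-\alpha}$. If $P$ is interior, there is thus a $c_0>0$ such that $\tilde s\in\mathcal S(\alpha,B)$ and $|\theta+\delta|\le B$ whenever $h\le1$ and $|\delta|\le c_0h^\alpha$. The bracket in (21) equals $1+H_{ij}$ at an isolated sum, and it equals one at every other sum.

### 4.1 Arbitrary Intervals

**Theorem 2.** *Let $P\in\mathcal R$ be interior. For each $\eta>0$ there is a $c>0$ such that every honest interval satisfies, under $P$,*

$$
\liminf_{n\to\infty}\Pr\big(|\mathcal C_n|\ge cn^{-4\alpha}\big)\ge1-2\gamma-\eta .
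$$

*If $\alpha\le1/8$, no honest interval is efficient at $P$.*

*Proof.* Fix a large $L$, and set $M=\lceil Ln^2\rceil$, $h=M^{-2}$ and $\delta=\pm c_0h^\alpha$. Let $m=\lceil C_3n\rceil$, where $C_3$ is chosen below and does not depend on $L$.

Draw $x_1,\dots,x_M$ from $f$ and $y_1,\dots,y_M$ from $g$, all independently. Let $\tilde F$ and $\tilde G$ be their empirical distributions. Put

$$
\pi(w)=\exp\{-(M-m)^2\Pr(|x_1+y_1-w|\le2h)\},
$$

so that $\pi(w)\ge e^{-4\|f\|_\infty}$. Define $\tilde s$ by (21), with

$$
H_{ij}=\big(e^{-\delta k(x_i,y_j)}-1\big)\big/\pi(w_{ij}).
$$

Let $\tilde P$ be the random member of $\mathcal P$ with components $(\theta+\delta,\tilde s,\tilde F,\tilde G)$. If no pair falls in $\mathcal A$, use any member with parameter $\theta+\delta$. We claim that

$$
\mathrm{TV}\big(E\tilde P^{\,n},\,P^n\big)\le C/L+o(1). \tag{22}
$$

Generate data from $\tilde P$ by rejection sampling. Propose $(x_i,y_j)$ with uniformly chosen indices, and accept it with probability

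$$
\tilde s(w_{ij})\,e^{(\theta+\delta)k(x_i,y_j)}/C_4,
$$

where $C_4$ is a fixed upper bound for the numerator. Consider the first $m$ proposals. Except with probability $m^2/M$, they repeat no row and no column. By symmetry we may then label them $(x_l,y_l)$, $l\le m$. These are independent draws from $f\times g$.

By a union bound, except with probability $Cm^2Mh$, no entry with $\min(i,j)\le m$ lies within $4h$ of a different entry $w_{ll}$ with $l\le m$. The isolation of $w_{ll}$ is then decided by the indicators

$$
U_{ijl}=1\{|w_{ij}-w_{ll}|\le2h\},\qquad i,j>m,\quad l\le m.
$$

We use Theorem 2 of Arratia, Goldstein and Gordon (1989), in the following form. Suppose that each indicator $U_a$ is independent of the family of indicators outside a neighborhood $\mathcal N_a\ni a$. Then the whole array is within total variation distance $4(b_1+b_2)$ of an array of independent Poisson variables with the same means, where

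$$
b_1=\sum_a\sum_{a'\in\mathcal N_a}EU_a\,EU_{a'},\qquad b_2=\sum_a\sum_{a'\in\mathcal N_a\setminus\{a\}}E(U_aU_{a'}).
$$

Condition on the first $m$ pairs, with sums more than $4h$ apart. Let two triples be neighbors if they share $i$ or $j$. Each indicator has mean at most $Ch$. Two distinct indicators have joint mean at most $Ch^2$, and the joint mean is zero if they share both $i$ and $j$. Hence $b_1+b_2\le Cm^2M^3h^2$.

The three errors together are at most $Cm^2/M\le C/L$. Up to this error in total variation, the proposals are independent draws from $f\times g$, and a proposal $(x,y)$ is isolated with probability $\pi(x+y)$, independently of the others. In this idealized experiment, its probability of acceptance is

$$
\frac{s\,e^{(\theta+\delta)k}}{C_4}\Big[1+\pi\,\frac{e^{-\delta k}-1}{\pi}\Big]=\frac{s\,e^{\theta k}}{C_4}.
$$

The accepted pairs are therefore independent draws from $P$. If $C_3$ is large enough, at least $n$ are accepted with probability tending to one. This proves (22).

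Honesty applies to every realization of $\tilde P$. Thus, under $P$,

$$
\liminf_{n\to\infty}\Pr(\theta+\delta\in\mathcal C_n)\ge1-\gamma-C/L. \tag{23}
$$

Here $|\delta|\sim c_0L^{-2\alpha}n^{-4\alpha}$. Using both signs of $\delta$ and taking $L$ large proves the first assertion.

Suppose that the interval were efficient at $P$. If $\alpha<1/8$, the probability in (23) would tend to zero. If $\alpha=1/8$, it would tend to

$$
\Pr\big(|Z-c_0L^{-1/4}/\sigma_P|\le z_\gamma\big)\le1-\gamma-cL^{-1/2},
$$

where $Z$ is standard normal. In either case (23) is contradicted for large $L$. □

**Remark 3.** The perturbation in (21) is Hölder. The threshold is therefore unchanged if $s$ is known to lie in a Hölder ball of exponent $\alpha$. If only the upper and lower bounds on $s$ are imposed, the proof applies with a constant $\delta$, and honest intervals do not shrink at all.

### 4.2 Intervals Based on Permutations

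Under (1), given the list of $x$ values and the unordered list of $y$ values, a pairing $\tau$ has probability proportional to

$$
\prod_{l=1}^n s(x_l+y_{\tau(l)})\,e^{\theta k(x_l,y_{\tau(l)})}. \tag{24}
$$

This does not involve $F$ or $G$. With $\theta=0$ and $s$ an indicator, it is the reference distribution of the Efron–Petrosian test.

Call an interval *conditionally valid* if it covers $\theta$ with probability at least $1-\gamma$ under (24) for every $|\theta|\le B$, every $s\in\mathcal S(\alpha,B)$, and every two lists that admit a pairing within $\mathcal A$. Inverting permutation tests, with the $p$-value maximized over $s$, leads to such intervals.

**Theorem 3.** *Let $P\in\mathcal R$ be interior. For each $\eta>0$ there is a $c>0$ such that every conditionally valid interval satisfies, under $P$,*

$$
\liminf_{n\to\infty}\Pr\big(|\mathcal C_n|\ge cn^{-3\alpha}\big)\ge1-2\gamma-\eta .
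$$

*Proof.* Put $h=(Ln^3)^{-1}$ and $\delta=\pm c_0h^\alpha$. Let $k_0$ be the maximum of $k$ on $I_1\times I_2$ if $\delta>0$, and the minimum otherwise. Apply (21) to the observed lists, with

$$
H_{ij}=e^{\delta(k_0-k(X_i,Y_j))}-1 .
$$

Replace $(\theta,s)$ by $(\theta+\delta,\tilde s)$ in (24). The weight of a pair is multiplied by $e^{\delta k_0}$ if its sum is isolated, and by at most this amount otherwise. A pairing that uses only isolated sums therefore does not lose probability. Conditional validity gives, under $P$,

$$
\Pr(\theta+\delta\notin\mathcal C_n)\le\gamma+\Pr(\text{some }X_l+Y_l\text{ is not isolated}).
$$

For $(i,j)\ne(l,l)$, the variable $X_i+Y_j-X_l-Y_l$ has a bounded density. The last probability is thus at most $Cn^3h=C/L$. Use both signs of $\delta$ and take $L$ large. □

## 5 Discussion

Validity for every redshift distribution and every luminosity function survives the loss of a known selection function. Above smoothness $1/8$ it also comes at no asymptotic cost on $\mathcal R$: the interval is the one that an analyst would report after assuming all three unknown factors to be smooth. For $1/8<\alpha<1/6$ this is achieved although no conditionally valid interval has root-$n$ length. Conditioning treats the marginal samples as fixed, whereas the check in Section 2.3 uses them as evidence about the additive structure of $F$ and $G$.

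The results have limits. The region and the bound $B$ are known. Within the region, selection must be bounded away from zero and must act through apparent magnitude, apart from factors absorbed by $F$ and $G$. Short intervals are guaranteed only on $\mathcal R$. The algorithm establishes what is attainable asymptotically, and it has not been tuned for practice: the fit is a search over a function class, and the check involves nearly $n^4$ frequencies. Finally, Theorem 3 is only a lower bound, and the exact rate for conditionally valid intervals remains open.

## References

Arratia, R., Goldstein, L., and Gordon, L. (1989), "Two Moments Suffice for Poisson Approximations: The Chen–Stein Method," *Ann. Probab.*, 17, 9–25.

Barber, R. F. (2020), "Is Distribution-Free Inference Possible for Binary Regression?" *Electron. J. Stat.*, 14, 3487–3524.

Bickel, P., Klaassen, C., Ritov, Y., and Wellner, J. (1993), *Efficient and Adaptive Estimation for Semiparametric Models*, Baltimore: Johns Hopkins University Press.

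Bryant, C., Osborne, J., and Shahmoradi, A. (2020), "How Unbiased Statistical Methods Lead to Biased Scientific Discoveries: A Case Study of the Efron–Petrosian Statistic Applied to the Luminosity-Redshift Evolution of Gamma-Ray Bursts," arXiv:2010.02935.

Csiszár, I. (1975), "I-Divergence Geometry of Probability Distributions and Minimization Problems," *Ann. Probab.*, 3, 146–158.

Efron, B. and Petrosian, V. (1992), "A Simple Test of Independence for Truncated Data with Applications to Redshift Surveys," *Astrophys. J.*, 399, 345–352.

— (1999), "Nonparametric Methods for Doubly Truncated Data," *J. Am. Stat. Assoc.*, 94, 824–834.

Gowers, W. T. (2001), "A New Proof of Szemerédi's Theorem," *Geom. Funct. Anal.*, 11, 465–588.

Green, B. (2005), "Roth's Theorem in the Primes," *Ann. Math.*, 161, 1609–1636.

Green, B. and Tao, T. (2008), "The Primes Contain Arbitrarily Long Arithmetic Progressions," *Ann. Math.*, 167, 481–547.

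Hoffmann, M. and Nickl, R. (2011), "On Adaptive Inference and Confidence Bands," *Ann. Stat.*, 39, 2383–2409.

Kontonis, V., Tzamos, C., and Zampetakis, M. (2019), "Efficient Truncated Statistics with Unknown Truncation," arXiv:1908.01034.

Lee, J., Mehrotra, A., and Zampetakis, M. (2024), "Efficient Statistics with Unknown Truncation, Polynomial Time Algorithms, Beyond Gaussians," arXiv:2410.01656.

Lee, Y. K., Mammen, E., Nielsen, J. P., and Park, B. U. (2015), "Asymptotics for In-Sample Density Forecasting," *Ann. Stat.*, 43, 620–651.

Lynden-Bell, D. (1971), "A Method of Allowing for Known Observational Selection in Small Samples Applied to 3CR Quasars," *Month. Not. Royal Astron. Soc.*, 155, 95–118.

Robins, J. and van der Vaart, A. (2006), "Adaptive Nonparametric Confidence Sets," *Ann. Stat.*, 34, 229–253.

Schafer, C. (2006), "Semiparametric Bivariate Density Estimation with Irregularly Truncated Data," manuscript, Carnegie Mellon University.

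— (2007), "A Statistical Method for Estimating Luminosity Functions Using Truncated Data," arXiv:astro-ph/0702401.

Tenzer, Y., Mandel, M., and Zuk, O. (2022), "Testing Independence Under Biased Sampling," *J. Am. Stat. Assoc.*, 117, 2194–2206.

Woodroofe, M. (1985), "Estimating a Distribution Function with Truncated Data," *Ann. Stat.*, 13, 163–177.
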